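\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mR}{\mathcal{R}_X}
\newcommand{\mD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\let\phi=\varphi
\let\e=\varepsilon

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Where the orbital derivative can be prescribed]{The sets on which the orbital derivative of a complete Lyapunov function can be freely prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}

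\begin{abstract}
Consider a complete $C^l$ vector field, $1\le l\le\infty$, on an open subset of $\R^n$. Giesl, Hafstein and Suhr showed that on a compact set disjoint from the chain recurrent set every negative $C^l$ function is the orbital derivative of a complete $C^l$ Lyapunov function. We determine all sets with this property. They are the closed sets, disjoint from the chain recurrent set, whose essential part meets the chain hull of every compact set in a precompact set. Among the closed sets disjoint from the chain recurrent set we also characterize those on which the equation for the orbital derivative is solvable whenever the corresponding inequality is. Finally, on compact sets which may meet the chain recurrent set but contain no entire orbit outside it, we prescribe all sufficiently flat negative data up to the chain recurrent set.
\end{abstract}

\maketitle

\section{Introduction}

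Much of the long-time behaviour of an autonomous differential equation $\dot x=X(x)$ can be read off from one real function. A complete Lyapunov function, a notion going back to Auslander \cite{Aus} and Conley \cite{Con}, takes different constant values on the different chain transitive components of the chain recurrent set $\mR$ and decreases strictly along all other orbits. For the differentiable functions $\tau$ considered here, $\mR$ is the zero set of the orbital derivative $\dot\tau=\nabla\tau\cdot X$.

Continuous complete Lyapunov functions were constructed by Conley on compact spaces, and Hurley \cite{Hur95,Hur98} extended the theory to noncompact spaces. Smooth ones are due to Fathi and Pageault \cite{FP} in the compact case and to Hafstein and Suhr \cite{HS} in the noncompact case. The latter result builds on the work of Bernard and Suhr \cite{BS18} on cone fields.

Some numerical methods compute $\tau$ by imposing an equation $\dot\tau=g$, or a combination of equations and inequalities, on part of the phase space; see for example \cite{GAHW}. This leads to the question on which sets $K$ a negative function $g$ may be imposed. Giesl, Hafstein and Suhr \cite{GHS} proved that every negative $C^l$ function can be imposed if $X$ is $C^l$ and $K$ is compact and disjoint from $\mR$. As far as we know, this is the strongest result so far. It does not extend to all closed sets disjoint from $\mR$, see Remark \ref{R2}.

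Our main result, Theorem \ref{T1}, replaces compactness by a necessary and sufficient condition. For a complete flow, every negative $C^l$ function can be prescribed on $K$ if and only if $K$ is closed, disjoint from $\mR$, and $K^*\cap\widehat C$ is precompact for every compact set $C$. Here $K^*$ is the part of $K$ where orbits spend a positive amount of time, and $\widehat C$ consists of the points lying between two points of $C$ in the chain order. The regularity $C^l$, shown to be optimal in \cite{GHS}, is retained. If some proper $C^1$ function has negative orbital derivative outside a compact set, as for the Lorenz system, then $K$ may be the whole complement of any open neighborhood of $\mR$.

Two further theorems concern smaller classes of data. Theorem \ref{T2} shows that, for closed $K$ disjoint from $\mR$, a weaker convexity condition is exactly what is needed to pass from the inequality $\dot\tau<g$ to the equation $\dot\tau=g$. Theorem \ref{T3} allows a compact set $K$ to meet $\mR$, provided that $K\setminus\mR$ contains no entire orbit and $g$ is sufficiently flat.

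Both conditions on $K$ have predecessors. Duistermaat and H\"ormander \cite[\S 6.4]{DH} proved that a smooth vector field is surjective on $C^\infty$ if and only if no orbit is precompact and the whole manifold has the convexity property of Definition \ref{Dpc}; see \cite{DL} for the obstructions in the plane. The condition on $\widehat C$ is a relative form of global hyperbolicity, which by \cite[Theorem 3]{BS18} yields steep Lyapunov functions. These results concern systems without recurrence. In our problem the equation is imposed only on $K$, while the solution must be a complete Lyapunov function on the whole phase space, where the recurrence is arbitrary. The two conditions then differ.

Like \cite{GHS}, we begin with a rapidly decreasing Lyapunov function and correct it on flow boxes. Our correction is different: it is linear, in the spirit of \cite[\S 6.4]{DH}, and moves the surplus decrease along the orbits until it leaves $K$ or escapes to infinity. The rapidly decreasing function is a locally finite sum of monotone functions, a device also used in \cite{BS20}. The summands come from trapping regions, as in \cite{Con,Hur95}. The theorem of \cite{GHS} is not used.

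Section \ref{def} contains the definitions and the statements. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{proof} and Theorem \ref{T3} in Section \ref{proof3}. Section \ref{concl} sums up.

\section{Definitions \& Main Results}\label{def}

Throughout, $U\subset\R^n$ is open, $X\colon U\to\R^n$ is $C^l$ with $l\in\{1,2,\ldots,\infty\}$, and the flow $\Phi\colon\R\times U\to U$ of $X$ is complete. We write $\Phi_I(A):=\{\Phi_t(p)\mid t\in I,\ p\in A\}$. An \emph{arc} is a set $\Phi_I(p)$ with $I$ a compact interval. Closures and supports are taken in $U$. In particular, a set is \emph{precompact} if it lies in a compact subset of $U$.

\begin{remark}
Every $C^l$ vector field $X$ becomes complete after multiplication by a suitable smooth function $f>0$, and $\nabla\tau\cdot X=g$ is equivalent to $\nabla\tau\cdot fX=fg$. An incomplete field is therefore treated by applying the results to $fX$ and $fg$, with chains and chain recurrence referring to $fX$. The same normalization is made in \cite{GHS}.
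\end{remark}

\begin{definition}
Let $T>0$ and let $\e\colon U\to(0,\infty)$ be continuous. An {\bf $(\e,T)$-chain} from $p_0$ to $p_m$ is a sequence $p_0,\ldots,p_m\in U$, $m\ge1$, such that
\begin{equation}\label{chain}
\|\Phi_{t_i}(p_i)-p_{i+1}\|\le\e(\Phi_{t_i}(p_i)),\qquad 0\le i<m,
\end{equation}
for some $t_i\ge T$. The {\bf chain recurrent set} $\mR$ consists of the points $p$ which admit an $(\e,T)$-chain from $p$ to $p$ for all $\e$ and $T$. Two points $p,q\in\mR$ lie in the same {\bf chain transitive component} if, for some $T$ and all $\e$, there is an $(\e,T)$-chain from $p$ to $p$ through $q$.
\end{definition}

The set $\mR$ is closed and invariant. We put $W:=U\setminus\mR$.

\begin{definition}\label{Dcl}
A {\bf complete Lyapunov function} is a $C^l$ function $\tau\colon U\to\R$ such that
\begin{itemize}
\item[(1)] $\dot\tau<0$ on $W$ and $\nabla\tau=0$ on $\mR$,
\item[(2)] $\tau(\mR)$ is nowhere dense, and
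\item[(3)] the nonempty sets $\tau^{-1}(t)\cap\mR$ are the chain transitive components.
\end{itemize}
\end{definition}

This is the class of functions obtained in the main theorem of \cite{GHS}. We use the theorem of Hafstein and Suhr \cite{HS}, in the form in which it is used in \cite[\S3]{GHS}: \emph{there exists a complete Lyapunov function of class $C^\infty$.}

\begin{definition}
A function $g$ {\bf can be prescribed} on $K\subset U$ if some complete Lyapunov function $\tau$ satisfies $\dot\tau=g$ on $K$. The set $K$ is {\bf universal} if every negative $C^l$ function defined on a neighborhood of $K$ can be prescribed on $K$.
\end{definition}

In these terms, \cite{GHS} shows that compact subsets of $W$ are universal.

\begin{definition}
We write $p\preceq q$ if $q\in\Phi_{[0,\infty)}(p)$ or if there is an $(\e,T)$-chain from $p$ to $q$ for all $\e$ and $T$. The {\bf chain hull} of a compact set $C\subset U$ is
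\[
\widehat C:=\{z\in U\mid p\preceq z\preceq q\text{ for some }p,q\in C\}.
\]
The {\bf essential part} $K^*$ of a closed set $K$ is the set of $z\in K$ such that $\{t\in(-\theta,\theta)\mid\Phi_t(z)\in K\}$ has positive Lebesgue measure for every $\theta>0$.
\end{definition}

\begin{thm}\label{T1}
For an arbitrary subset $K\subset U$ the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is universal.
\item[(ii)] Every negative $C^l$ function defined on a neighborhood of $K$ can be prescribed on some neighborhood of $K$.
\item[(iii)] $K$ is closed and disjoint from $\mR$, and $K^*\cap\widehat C$ is precompact for every compact set $C\subset U$.
\end{itemize}
\end{thm}

Condition (iii) is trivially true for compact $K\subset W$. It also holds for every closed set $K\subset W$ with $K^*=\emptyset$, such as a closed hypersurface transverse to $X$. For many systems it holds for all closed sets disjoint from $\mR$.

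\begin{cor}\label{C1}
All closed sets disjoint from $\mR$ are universal if and only if $\widehat C\setminus\mR$ is precompact for every compact $C\subset U$. This is the case if there is a proper $C^1$ function $E\colon U\to\R$ with $\dot E<0$ outside a compact set.
\end{cor}

We turn to individual functions $g$.

\begin{definition}\label{Dpc}
A closed set $K$ is {\bf pseudoconvex} if, for every compact $C\subset U$, the union of the arcs contained in $K$ with both endpoints in $C$ is precompact.
\end{definition}

\begin{thm}\label{T2}
For a closed set $K\subset U$ disjoint from $\mR$ the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is pseudoconvex.
\item[(ii)] If $g$ is a negative $C^l$ function near $K$ and $\sigma$ is a complete Lyapunov function with $\dot\sigma<g$ on $K$, then there is a complete Lyapunov function $\tau$ with $\dot\tau=g$ near $K$ and $\tau=\sigma$ near $\mR$.
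\item[(iii)] There is a continuous $\delta\colon K\to(0,\infty)$ such that every $C^l$ function $g$ near $K$ with $-\delta<g<0$ on $K$ can be prescribed on $K$.
\end{itemize}
\end{thm}

On such a set, a negative $C^l$ function $g$ can therefore be prescribed if and only if $\dot\sigma\le g$ on $K$ for some complete Lyapunov function $\sigma$; apply (ii) to $2\sigma$.

If $K$ accumulates at $\mR$, then $g$ has to tend to zero there. Given a continuous $\omega\colon W\to(0,\infty)$, we call $g\in C^l(W)$ {\bf $\omega$-flat} if $|g|\le\omega$ and $\partial^\alpha g/\omega$ is bounded for each multi-index $\alpha$ with $|\alpha|\le l$. Negative $\omega$-flat functions exist for every $\omega$, see Section \ref{proof3}.

\begin{thm}\label{T3}
For a compact set $K\subset U$, which may meet $\mR$, the following are equivalent.
\begin{itemize}
\item[(i)] $K\setminus\mR$ contains no entire orbit $\Phi_\R(z)$.
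\item[(ii)] There is a continuous $\omega\colon W\to(0,\infty)$ such that all negative $\omega$-flat functions can be prescribed on $K\setminus\mR$, by complete Lyapunov functions which agree with each other on $\mR$.
\end{itemize}
\end{thm}

\begin{remark}\label{R2}
The following example separates the conditions of Theorems \ref{T1} and \ref{T2}. Let $U=\R^2\setminus\{0\}$ and $X(x,y)=(x,-y)$. Lemma \ref{L0} below, applied to $y^2-x^2$, shows that $\mR=\emptyset$. Applied to $y^2$ and $-x^2$, it shows that chain hulls are bounded. The hull of the unit circle contains the points of the unit disc off the axes. It is closed by Proposition \ref{P0}, so it contains the punctured disc. Hence a closed set $K\subset U$ is universal if and only if $K^*$ does not accumulate at the origin.
\begin{itemize}
\item[(a)] The set $\{x^2+y^2\ge1\}\cup\{x=y>0\}$ is universal.
\item[(b)] The sector $\{0<x/2\le y\le2x\}$ is not universal. It is pseudoconvex, since orbits cross it in time $\log2$. The constant $-1$ can be prescribed on it. Indeed, $h=(y^2-x^2)/(x^2+y^2)$ satisfies $\dot h=2h^2-2\le0$, and $|h|\le3/5$ on the sector, so Theorem \ref{T2} applies with $\sigma=h+y^2-x^2$.
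\item[(c)] The set $U$ is not pseudoconvex. The constant $-1$ cannot be prescribed on it, since arcs with endpoints on the unit circle can have arbitrarily long duration.
\end{itemize}
\end{remark}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{proof}

The existence statements are proved in two stages. Proposition \ref{P1} solves the inequality $\dot\sigma<g$ on $K$, and Proposition \ref{P2} turns it into an equation. We first deduce the theorems from these propositions. The propositions are then derived from Lemmas \ref{L1} and \ref{L2}, whose proofs close the section.

Fix a complete Lyapunov function $\tau_0$ of class $C^\infty$. Composing it with an increasing diffeomorphism $\R\to(0,1)$, we arrange $0<\tau_0<1$. For $z\in W$ the set $\Sigma_z:=\{\tau_0=\tau_0(z)\}\cap W$ is a smooth hypersurface, transverse to $X$, which meets each orbit at most once. Thus
\[
\R\times\Sigma_z\to W,\qquad (t,y)\mapsto\Phi_t(y),
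\]
is a $C^l$ diffeomorphism onto an open set. We call $(t,y)$ the {\bf flow box coordinates} at $z$. In them the orbital derivative is $\partial_t$.

Every forward or backward limit set of an orbit is invariant and $\tau_0$ is constant on it. Hence all limit points of orbits lie in $\mR$.

An \emph{exhaustion} is a sequence of compact sets $C_j\subset\inte C_{j+1}$, $j\ge-1$, with union $U$ and $C_{-1}=C_0=\emptyset$. We also recall that for disjoint closed sets $A,A'\subset U$ there is a smooth $\rho\colon U\to[0,1]$ with $\rho^{-1}(0)=A$ and $\rho^{-1}(1)=A'$.

\begin{lemma}\label{L0}
Let $f\in C^1(U)$ and $a\in\R$ satisfy $\dot f<0$ on $\{f=a\}$. For every $T>0$ there is an $\e$ such that each $(\e,T)$-chain starting in $\{f\le a\}$ ends in $\{f<a\}$. In particular $\{f=a\}\cap\mR=\emptyset$, and $p\preceq q$ together with $f(p)\le a$ implies $f(q)\le a$.

Moreover, $p\preceq q$ implies $\tau(p)\ge\tau(q)$ for every complete Lyapunov function $\tau$.
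\end{lemma}

\begin{proof}
We have $\Phi_t(\{f\le a\})\subset\{f<a\}$ for $t>0$. So the closed set $F:=\Phi_T(\{f\le a\})$ is disjoint from $\{f\ge a\}$ and contains $\Phi_t(\{f\le a\})$ for all $t\ge T$. Put
\[
\e:=\tfrac12\min\{1,\ \dist(\cdot,F)+\dist(\cdot,\{f\ge a\})\}.
\]
Then $f(p_i)\le a$ and \eqref{chain} imply $f(p_{i+1})<a$, which proves the assertions about $f$. If $\tau(p)<\tau(q)$, choose $a\notin\tau(\mR)$ strictly between these values and take $f=\tau$. This gives $p\not\preceq q$.
\end{proof}

\begin{prop}\label{P0}
The relation $\preceq$ is closed in $U\times U$, and $p\preceq q$ implies $\Phi_t(p)\preceq\Phi_t(q)$ for all $t\in\R$. The chain hull of a compact set is closed.
\end{prop}

\begin{prop}\label{P1}
Let $K$ satisfy condition (iii) of Theorem \ref{T1} and let $g\colon K\to(-\infty,0)$ be continuous. Then there is a complete Lyapunov function $\sigma$ with $\dot\sigma<g$ on $K$.
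\end{prop}

\begin{prop}\label{P2}
Every closed pseudoconvex set $K$ disjoint from $\mR$ has property (ii) of Theorem \ref{T2}.
\end{prop}

\begin{proof}[Proof of Theorem \ref{T1}]
Assume (iii). A nontrivial arc in $K$ with endpoints in $C$ is contained in $K^*\cap\widehat C$, so $K$ is pseudoconvex. Propositions \ref{P1} and \ref{P2} give (ii). Clearly (ii) implies (i).

Assume (i). Then $K\cap\mR=\emptyset$, because $\dot\tau$ vanishes on $\mR$. If there were a point $z\in\overline K\setminus K$, the function $g(x)=-\|x-z\|^{-2}$ on $U\setminus\{z\}$ could not be prescribed, because $\dot\tau$ is bounded near $z$. So $K$ is closed.

Suppose that $C$ is compact and that a sequence $z_k\in K^*\cap\widehat C$ leaves every compact set. Choose $p_k,q_k\in C$ with $p_k\preceq z_k\preceq q_k$. Let $\ell_k>0$ be the measure of $\{t\in[-1,1]\mid\Phi_t(z_k)\in K\}$. The arcs $\Phi_{[-1,1]}(z_k)$ form a locally finite family, so there is a smooth $g<0$ on $U$ with $g\le-k/\ell_k$ on the $k$th arc. Let $\tau$ be a complete Lyapunov function with $\dot\tau=g$ on $K$. Since $\dot\tau\le0$ everywhere, Proposition \ref{P0} and Lemma \ref{L0} give
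\[
k\le\tau(\Phi_{-1}(z_k))-\tau(\Phi_1(z_k))\le\tau(\Phi_{-1}(p_k))-\tau(\Phi_1(q_k)).
\]
The right-hand side is bounded, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The condition is sufficient by Theorem \ref{T1}. If a sequence $z_k\in\widehat C\setminus\mR$ leaves every compact set, then $K=\bigcup_k\Phi_{[0,1]}(z_k)$ is closed and disjoint from $\mR$, and $z_k\in K^*$. So $K$ is not universal.

Given $E$ and $C$, choose $a$ so large that $C\subset\{|E|<a\}$ and $\dot E<0$ on $\{|E|=a\}$. Lemma \ref{L0}, applied to the levels $a$ and $-a$, shows that $\widehat C$ lies in the compact set $\{|E|\le a\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The implication from (i) to (ii) is Proposition \ref{P2}. From (ii) we obtain (iii) with $\sigma=\tau_0$ and $\delta=-\dot\tau_0|_K$.

Assume (iii), and extend $\delta$ to a positive continuous function on $U$. Suppose that $K$ is not pseudoconvex. Then there are arcs $\Gamma_k=\Phi_{[0,t_k]}(p_k)\subset K$ with $t_k\to\infty$, $p_k\to p$ and $q_k:=\Phi_{t_k}(p_k)\to q$, where $p,q\in K$. Replacing $p$ by $\Phi_1(p)$ and shortening the arcs at their beginning, we may assume $p_k\in\Sigma_p$. The forward orbit of $p$ lies in the closed set $K\subset W$. It therefore has no limit point, that is, $\Phi_t(p)$ leaves every compact set as $t\to\infty$. Since $q_k$ converges, $p_k\ne p$ for large $k$. After passing to a subsequence, the $p_k$ are pairwise distinct and different from $p$.

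Choose a locally finite family of compact neighborhoods $N_j$ of the arcs $\Phi_{[j,j+1]}(p)$, $j\ge1$. Put
\[
\mu_j:=\min_{N_j}\delta,\qquad d_k:=\|p_k-p\|+\|q_k-q\|.
\]
Select even indices $k_1<k_2<\ldots$ with
\[
t_{k_j}>j+1,\qquad d_{k_j}\le\mu_j/j,\qquad \Phi_{[j,j+1]}(p_{k_j})\subset\inte N_j.
\]
Let $\lambda_j\colon\Sigma_p\to[0,1]$ be smooth with $\lambda_j(p_{k_j})=1$. Take its support compact and so small that it contains no other $p_k$ and $\Phi_{[j,j+1]}(\supp\lambda_j)\subset N_j$. Let $\kappa\colon\R\to[0,1]$ be smooth with support in $(0,1)$ and integral $1/2$. In flow box coordinates at $p$ define
\[
f(t,y):=\tfrac12\sum_j\mu_j\,\kappa(t-j)\,\lambda_j(y).
\]
The supports of the terms are compact, disjoint and locally finite in $U$. So $f$ extends by zero to a $C^l$ function on $U$ with $0\le f\le\delta/2$. Its time integral over $\Gamma_k$ is $0$ for odd $k$ and $\mu_j/4$ for $k=k_j$.

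Take a smooth $g$ with $-\delta/2<g<0$. By (iii), both $g$ and $g-f$ can be prescribed on $K$. The difference $w$ of the two Lyapunov functions is $C^1$ and satisfies $\dot w=f$ on $K$. The odd indices give $w(p)=w(q)$. If $\Lambda$ is a Lipschitz constant for $w$ near $p$ and near $q$, then for large $j$
\[
\mu_j/4=w(q_{k_j})-w(p_{k_j})\le\Lambda d_{k_j}\le\Lambda\mu_j/j,
\]
which is impossible.
\end{proof}

The propositions rest on two constructions. For the first, call a $C^l$ function $\beta\colon U\to[0,1]$ a {\bf step function} if it is locally constant near $\mR$ and $\dot\beta<0$ on $\{0<\beta<1\}$. The gradient of $\beta$ vanishes where $\beta\in\{0,1\}$, so $\dot\beta\le0$ everywhere. Also $\beta(\mR)\subset\{0,1\}$, and Lemma \ref{L0} with $a=1/2$ shows that $\beta$ is constant on each chain transitive component. If $\beta$ and $\beta'$ are step functions, then so are
\[
\beta\circ\Phi_t,\qquad\beta\beta',\qquad1-(1-\beta)(1-\beta').
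\]
Part (a) of the next lemma is an analogue of \cite[Theorem 1]{BS18} for step functions.

\begin{lemma}\label{L1}
\begin{itemize}
\item[(a)] If $p\not\preceq q$, there is a step function equal to $0$ near $p$ and to $1$ near $q$.
\item[(b)] If $C$ is compact, possibly empty, and $z\in W\setminus\widehat C$, there is a step function $\beta$ with $\dot\beta(z)<0$ such that $\beta|_C\equiv0$ or $\beta|_C\equiv1$.
\end{itemize}
\end{lemma}

The second construction moves a function along the flow. Since the orbital derivative of a $C^l$ function need not be $C^l$, we work in the space
\[
\mD:=\{f+\dot u\mid f,u\in C^l(U)\}.
\]
It is closed under multiplication by smooth functions $\phi$, because
\begin{equation}\label{module}
\phi\,(f+\dot u)=(\phi f-\dot\phi u)+\nabla(\phi u)\cdot X
\end{equation}
and $\dot\phi\in C^l(U)$.

\begin{lemma}\label{L2}
Let $z\in W$ and $T\in\R$. Let $O$ be an open set containing the arc between $z$ and $\Phi_T(z)$, and let $O'$ be an open set containing $\Phi_T(z)$. Then there are an open neighborhood $V\subset W$ of $z$, compact sets $S\subset O\cap W$ and $S'\subset O'\cap W$, and linear maps $L,B$ with the following properties. For every $a\in\mD$ with compact support in $V$:
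\begin{itemize}
\item[(a)] $La$ and $Ba$ belong to $C^l(U)$, are supported in $S$ and $S'$ respectively, and
\[
\nabla(La)\cdot X=a-Ba.
\]
\item[(b)] In flow box coordinates at $z$ we have $Ba(t,y)=\kappa(t)\int_\R a(s,y)\,ds$, with a fixed smooth compactly supported $\kappa\ge0$. In particular $a\ge0$ implies $Ba\ge0$.
\item[(c)] If $a\in C^l(U)$ and $r\le l$ is finite, then $\|La\|_{C^r}+\|Ba\|_{C^r}\le A_r\|a\|_{C^r}$, with $A_r$ independent of $a$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P0}]
By Lemmas \ref{L0} and \ref{L1}(a), we have $p\preceq q$ if and only if $\beta(p)\ge\beta(q)$ for all step functions $\beta$. This condition is closed, and it is invariant under the flow because $\beta\circ\Phi_t$ is again a step function. Closedness of $\widehat C$ follows from that of $\preceq$ and the compactness of $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
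By assumption there is an exhaustion with $K^*\cap\widehat{C_j}\subset\inte C_{j+1}$ for all $j$. The set
\[
Z:=\bigcup_j\,(K\cap\widehat{C_j})\setminus\inte C_{j+1}
\]
is closed, being a locally finite union of closed sets, and it is disjoint from $K^*$. Hence the set of times which a given orbit spends in $Z$ is null near each of its points, and is therefore a null set. We first achieve the inequality on $Z$ and then on the rest of $K$.

\underline{\it 1$^{st}$ step:}
For $j\ge0$ and $z\in Z\cap C_{j+1}\setminus\inte C_j$, apply Lemma \ref{L2} with $T=0$ and $O=O'=U\setminus C_{j-1}$. Selecting finitely many of these points for each $j$, we write $Z$ as a union of at most countably many nonempty compact sets $Z_i\subset V_i$, $i\ge1$. Here $V_i,S_i,S_i',L_i,B_i$ are given by the lemma, and the family $(S_i)$ is locally finite.

Let $a_i\colon U\to[0,1]$ be smooth, with compact support in $V_i$ and $a_i^{-1}(1)=Z_i$. In the corresponding flow box coordinates, the functions
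\[
y\mapsto\int_\R a_i(s,y)^k\,ds
\]
are continuous and have a common compact support. As $k\to\infty$ they decrease to the measure of $\{s\mid\Phi_s(y)\in Z_i\}$, which is zero. By Dini's theorem and Lemma \ref{L2}(b), $B_i(a_i^k)\to0$ uniformly. Put $M_i:=\max_{Z_i}|g|$. Since $|\dot\tau_0|$ has a positive lower bound on $S_i'$, we can choose $k_i$ with
\[
M_iB_i(a_i^{k_i})\le2^{-i-1}|\dot\tau_0|\quad\text{on }U.
\]
The function $\sigma_1:=\tau_0-\sum_iM_iL_i(a_i^{k_i})$ is $C^l$, equals $\tau_0$ near $\mR$, and satisfies
\[
\dot\sigma_1\le\tfrac12\dot\tau_0-\sum_iM_ia_i^{k_i}.
\]
So $\dot\sigma_1<0$ on $W$ and $\dot\sigma_1<g$ on $Z$.

\underline{\it 2$^{nd}$ step:}
The set $F:=\{x\in K\mid\dot\sigma_1(x)\ge g(x)\}$ is closed and disjoint from $Z$. It is the union of the compact sets
\[
F_j:=F\cap C_{j+2}\setminus\inte C_{j+1},\qquad j\ge-1,
\]
and $F_j\cap\widehat{C_j}=\emptyset$ by the definition of $Z$. By Lemma \ref{L1}(b) and compactness, there is a finite sum of step functions which is equal to an integer constant on $C_j$ and has negative orbital derivative on $F_j$. Subtract this constant and multiply by a large positive integer. We obtain a $C^l$ function $s_j$ with
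\[
s_j=0\text{ on }C_j,\qquad\dot s_j\le0\text{ on }U,\qquad\dot s_j<g\text{ on }F_j.
\]
The sum $s:=\sum_js_j$ is locally finite. Thus $\sigma:=\sigma_1+s$ is $C^l$, with $\dot\sigma<0$ on $W$ and $\dot\sigma<g$ on $K$.

\underline{\it 3$^{rd}$ step:}
It remains to check that $\sigma$ is complete. The function $s$ is locally constant near $\mR$, so $\nabla\sigma=0$ on $\mR$. On $\mR$ we have $\sigma=\tau_0+s$, where $s$ is an integer constant on each chain transitive component. Since $0<\tau_0<1$, the set $\sigma(\mR)\subset\Z+\tau_0(\mR)$ is nowhere dense. For the same reason $\sigma(p)=\sigma(q)$ with $p,q\in\mR$ forces $\tau_0(p)=\tau_0(q)$. Hence $\sigma$ is constant on components and separates them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $g$ and $\sigma$ be as in Theorem \ref{T2}(ii). Choose a smooth $\psi\colon U\to[0,1]$ which equals $1$ near $K$ and is supported in an open set where $g$ is defined and $\dot\sigma<g$. The surplus $e_0:=\psi\,(g-\dot\sigma)$ is a nonnegative element of $\mD$, and
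\begin{equation}\label{target}
\dot\sigma+e_0=(1-\psi)\dot\sigma+\psi g
\end{equation}
is negative on $W$ and equal to $g$ near $K$.

By pseudoconvexity there is an exhaustion such that, for all $j\ge0$, every arc in $K$ with endpoints in $C_{j-1}$ lies in $C_j$. We construct functions $w_j\in C^l(U)$, $j\ge0$, with compact support in $W\setminus C_{j-1}$, such that the functions defined by $e_{j+1}:=e_j-\dot w_j$ satisfy
\begin{equation}\label{ind}
e_j\in\mD,\qquad e_j\ge0,\qquad e_j=0\text{ near }K\cap C_j.
\end{equation}
This holds for $j=0$. Assume it for some $j$. Then $Q:=K\cap C_{j+1}\cap\supp e_j$ is compact and disjoint from $C_j$.

{\it Claim:} For each $z\in Q$ there is a $T\in\R$ such that $\Phi_T(z)\notin K\cap C_{j+1}$ and the arc between $z$ and $\Phi_T(z)$ is disjoint from $C_{j-1}$.

{\it Proof of the claim:} Let $I$ be the connected component of $0$ in the closed set $\{t\mid\Phi_t(z)\in K\cap C_{j+1}\}$. The compact set $K\cap C_{j+1}\subset W$ contains no limit point of an orbit, so $I=[t_-,t_+]$ is compact. If both $\Phi_{[t_-,0]}(z)$ and $\Phi_{[0,t_+]}(z)$ met $C_{j-1}$, then $z$ would lie on an arc in $K$ with endpoints in $C_{j-1}$, and hence in $C_j$. So one of the two arcs, say the second, is disjoint from $C_{j-1}$. There are $T>t_+$ arbitrarily close to $t_+$ with $\Phi_T(z)\notin K\cap C_{j+1}$. Since $C_{j-1}$ is closed, such a $T$ proves the claim.

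For $z\in Q$ apply Lemma \ref{L2} with this $T$ and with
\[
O=U\setminus C_{j-1},\qquad O'=U\setminus(K\cap C_{j+1}).
\]
Cover $Q$ by finitely many of the resulting neighborhoods $V_i$, with operators $L_i,B_i$. Choose smooth functions $\phi_i\ge0$ with compact support in $V_i$ such that $\sum_i\phi_i\le1$, with equality near $Q$. Put $w_j:=\sum_iL_i(\phi_ie_j)$. Then
\[
e_{j+1}=\Big(1-\sum_i\phi_i\Big)e_j+\sum_iB_i(\phi_ie_j).
\]
Both terms are nonnegative and vanish near $K\cap C_{j+1}$. This proves \eqref{ind} for $j+1$.

The supports of the $w_j$ form a locally finite family of compact subsets of $W$. Hence $\tau:=\sigma+\sum_jw_j$ is $C^l$ and equals $\sigma$ near $\mR$. On any given compact set we have
\[
\dot\tau=\dot\sigma+e_0-e_j\quad\text{for all large }j.
\]
By \eqref{target} and \eqref{ind}, $\dot\tau<0$ on $W$ and $\dot\tau=g$ near each point of $K$. The remaining conditions of Definition \ref{Dcl} are inherited from $\sigma$.
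\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
(a) Choose $\e$ and $T$ such that no $(\e,T)$-chain leads from $p$ to $q$. Let $P_0$ be the set of endpoints of those $(\e,T)$-chains starting at $p$ for which all inequalities \eqref{chain} are strict. It is open and does not contain $q$. Let $A_0$ be the closure of $\Phi_{[T,\infty)}(P_0\cup\{p\})$. If a sequence $y_k$ in $\Phi_{[T,\infty)}(P_0\cup\{p\})$ converges to $y\in U$, then $\|y_k-y\|<\e(y_k)$ for large $k$. Hence $A_0\subset P_0$. Put
\[
A:=A_0\cup\Phi_{[0,T]}(p),\qquad P:=\Phi_{[-T,\infty)}(P_0).
\]
Both sets are forward invariant, $A$ is closed and $P$ is open. We have $p\in A$, and $q\notin A$ because $q$ is not on the forward orbit of $p$. Since $\Phi_T(A)\subset A_0\subset P_0$, we also have
\[
\Phi_{2T}(P)\subset A\subset P.
\]

Take a smooth $\rho\colon U\to[0,1]$ with $\rho^{-1}(0)=A$ and $\rho^{-1}(1)=U\setminus P$, and define the $C^l$ function
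\[
\beta_0:=\frac1{2T}\int_0^{2T}\rho\circ\Phi_t\,dt,\qquad\text{so that}\qquad\dot\beta_0=\frac{\rho\circ\Phi_{2T}-\rho}{2T}.
\]
Let $0<\beta_0(x)<1$. Forward invariance gives $x\notin A$ and $\Phi_{2T}(x)\in P$. If $x\in P$, then $\rho(x)>0=\rho(\Phi_{2T}(x))$. If $x\notin P$, then $\rho(x)=1>\rho(\Phi_{2T}(x))$. Thus $\dot\beta_0<0$ on $\{0<\beta_0<1\}$, and Lemma \ref{L0} yields $\beta_0(\mR)\subset\{0,1\}$.

We have $\beta_0(p)=0$ and $b:=\beta_0(q)>0$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,b/3]$ and to $1$ on $[2b/3,\infty)$, with $\chi'>0$ in between. Then $\chi\circ\beta_0$ is the required step function.

(b) Since $\tau_0(\Phi_1(z))<\tau_0(z)$, Lemma \ref{L0} gives $\Phi_1(z)\not\preceq z$. By (a), some step function is $1$ at $z$ and $0$ at $\Phi_1(z)$. Composing it with a suitable $\Phi_t$, we get a step function $\gamma$ with $\gamma(z)=1/2$.

Suppose first that no $p\in C$ satisfies $p\preceq z$. By (a) and compactness there are finitely many step functions $\beta_i$ with $\beta_i(z)=1$ whose zero sets cover $C$. Put $\beta:=\gamma\prod_i\beta_i$, which vanishes on $C$.

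Otherwise, since $z\notin\widehat C$, no $q\in C$ satisfies $z\preceq q$. Then there are finitely many step functions $\beta_i$ with $\beta_i(z)=0$ such that the sets $\{\beta_i=1\}$ cover $C$. Put $\beta:=1-(1-\gamma)\prod_i(1-\beta_i)$, which equals $1$ on $C$.

In both cases $\beta(z)=1/2$, so $\dot\beta(z)<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Choose $\theta>0$ and a relatively open neighborhood $D$ of $z$ in $\Sigma_z$, with compact closure in $\Sigma_z$. Put $I:=[\min\{0,T\}-\theta,\ \max\{0,T\}+\theta]$. If $\theta$ and $D$ are small enough, then
\[
S:=\Phi_I(\overline D)\subset O,\qquad S':=\Phi_{[T-\theta,T+\theta]}(\overline D)\subset O'.
\]
Let $V:=\Phi_{(-\theta,\theta)}(D)$, and let $\kappa\ge0$ be smooth with support in $(T-\theta,T+\theta)$ and integral $1$. In flow box coordinates define $Ba$ by the formula in (b), and
\[
La(t,y):=\int_{-\infty}^t(a-Ba)(s,y)\,ds.
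\]
The integrand is supported in $I\times\overline D$, and its integral over $\R$ vanishes for each $y$. So $La$ is supported in $S$, and $Ba$ is supported in $S'$. We extend both by zero to $U$.

To check the regularity write $a=f+\dot u$ with $f,u\in C^l(U)$. By \eqref{module}, applied to a cutoff function equal to $1$ on $\supp a$, we may assume that $f$ and $u$ have compact support in $V$. Then
\[
\int_\R a(s,y)\,ds=\int_\R f(s,y)\,ds,\qquad\int_{-\infty}^ta(s,y)\,ds=u(t,y)+\int_{-\infty}^tf(s,y)\,ds
\]
are $C^l$. Hence $La$ and $Ba$ are $C^l$, and $\partial_tLa=a-Ba$. The bounds (c) follow by differentiating under the integral, since each derivative of order at most $l$ of the coordinate map and of its inverse is bounded on $I\times\overline D$ and on $S$, respectively.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{proof3}

We may assume $W\ne\emptyset$. Let $(\phi_i)_{i\ge1}$ be a smooth partition of unity on $W$, locally finite in $W$, with nonempty compact supports $Q_i\subset W$. Given $\omega$, choose $b_i>0$ with $b_i\|\phi_i\|_{C^i}\le2^{-i}\min_{Q_i}\omega$. Then $-\sum_ib_i\phi_i$ is negative and $\omega$-flat. So the class of functions in (ii) is never empty.

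\begin{proof}[Proof of Theorem \ref{T3}]
Assume (ii), and suppose that $\Phi_\R(z)\subset K\setminus\mR$. Since $K$ is compact, this orbit has a backward limit point $p$ and a forward limit point $q$, both in $\mR$. If $\tau$ is a complete Lyapunov function with $\dot\tau=g$ on $K\setminus\mR$, then
\[
\int_\R g(\Phi_t(z))\,dt=\tau(q)-\tau(p).
\]
For a negative $\omega$-flat $g$, the right-hand side is the same for $g$ and for $g/2$. This is a contradiction, so (i) holds.

Now assume (i). We first construct a function which has all properties of a complete Lyapunov function, except that its orbital derivative vanishes on $K$. Then we insert $g$.

\underline{\it 1$^{st}$ step:}
For every $z\in W$ there is a $T\in\R$ with $\Phi_T(z)\notin K$. Apply Lemma \ref{L2} with $O=U$ and $O'=U\setminus K$. Choose the partition of unity so that each $Q_i$ lies in one of the resulting neighborhoods $V$. Denote the corresponding operators by $L_i,B_i$, and the compact set carrying the range of $B_i$ by $S_i'\subset W\setminus K$.

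By Lemma \ref{L1} and the Lindel\"of property there is a sequence of step functions $\beta_j$, $j\ge1$, with the following two properties. For every $z\in W$ some $\dot\beta_j(z)$ is negative. For every pair $p\not\preceq q$ some $j$ satisfies $\beta_j(p)<\beta_j(q)$. Points of different chain transitive components have different values of $\tau_0$, so by Lemma \ref{L0} they are separated by some $\beta_j$.

Let $\psi\colon U\to[0,1]$ be smooth with compact support and $\psi^{-1}(1)=K$. The function $f_j:=-\psi\dot\beta_j\in\mD$ is nonnegative and has compact support in $W$. This support meets only finitely many $Q_i$. Hence
\[
\gamma_j:=\beta_j+\sum_iL_i(\phi_if_j)
\]
is $C^l$ and equals $\beta_j$ near $\mR$. Its orbital derivative
\[
\dot\gamma_j=(1-\psi)\dot\beta_j-\sum_iB_i(\phi_if_j)
\]
vanishes on $K$ and is at most $(1-\psi)\dot\beta_j$ everywhere.

Choose $0<c_{j+1}\le c_j/3$ decreasing so fast that $\sigma:=\sum_jc_j\gamma_j$ converges locally uniformly together with each derivative of order at most $l$. Then
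\begin{equation}\label{sig}
\nabla\sigma=0\text{ on }\mR,\qquad\dot\sigma=0\text{ on }K,\qquad\dot\sigma<0\text{ on }W\setminus K.
\end{equation}
On $\mR$ we have $\sigma=\sum_jc_j\beta_j$ with digits $\beta_j\in\{0,1\}$, as in Conley's construction \cite{Con}. Since $\sum_{i>j}c_i<c_j$, such sums form a nowhere dense Cantor set, and each sum determines its digits. So $\sigma$ satisfies (2) and (3) of Definition \ref{Dcl}.

\underline{\it 2$^{nd}$ step:}
By Lemma \ref{L2}(c) there are constants $A_{i,r}$ such that
\[
\|L_i(\phi_ig)\|_{C^r}+\|B_i(\phi_ig)\|_{C^r}\le A_{i,r}\max_{|\alpha|\le r}\max_{Q_i}|\partial^\alpha g|
\]
for all $g\in C^l(W)$ and all finite $r\le l$. Using \eqref{sig}, choose $\eta_i>0$ with
\[
A_{i,r}\eta_i\le2^{-i}\ \text{ for }r\le\min\{i,l\},\qquad A_{i,0}\eta_i\le2^{-i-1}\min_{S_i'}|\dot\sigma|.
\]
The $Q_i$ are locally finite in $W$, so there is a continuous $\omega\colon W\to(0,\infty)$ with $\omega\le\eta_i$ on $Q_i$ for all $i$.

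Let $g$ be negative and $\omega$-flat. For each finite $r\le l$ we have $\|L_i(\phi_ig)\|_{C^r}=O(2^{-i})$. Therefore
\[
\tau:=\sigma+\sum_iL_i(\phi_ig)
\]
is $C^l$ on $U$ and may be differentiated term by term. Each $L_i(\phi_ig)$ vanishes near $\mR$, so $\tau=\sigma$ and $\nabla\tau=0$ on $\mR$. On $W$ we have
\[
\dot\tau=\dot\sigma+g-\sum_iB_i(\phi_ig),\qquad\sum_i|B_i(\phi_ig)|\le\tfrac12|\dot\sigma|.
\]
Thus $\dot\tau\le g<0$ on $W$, and $\dot\tau=g$ on $K\setminus\mR$ by \eqref{sig}. So $\tau$ is a complete Lyapunov function with the prescribed orbital derivative, and $\tau|_{\mR}=\sigma|_{\mR}$ does not depend on $g$.
\end{proof}

\section{Conclusions}\label{concl}

For a complete $C^l$ vector field on an open subset of $\R^n$ we have determined the sets on which every negative $C^l$ function is the orbital derivative of a complete $C^l$ Lyapunov function. For a closed set disjoint from $\mR$, the only obstruction is that its essential part escapes to infinity inside the chain hull of a compact set. On the larger class of closed pseudoconvex sets disjoint from $\mR$, an equality constraint $\dot\tau=g$ with $g$ negative and $C^l$ is feasible exactly when the constraint $\dot\tau\le g$ is. On compact sets containing no entire orbit outside $\mR$, sufficiently flat negative data can be prescribed up to $\mR$. The weight $\omega$ in this last result is not explicit, and we leave open how fast it has to decay for particular classes of systems.

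\end{document}
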